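# Wide Random RBMs Lose Their Modes at $n^{3/2}/\ln n$ Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inherent Structure Capacity (ISC) of Bansal, Anand and Bhattacharyya is meant to measure how many modes a Restricted Boltzmann Machine (RBM) with Gaussian weights has. It is computed by counting perfectly reconstructible vectors, and it saturates at $\log_2 1.5$ as the hidden layer grows. We ask whether the number of modes itself saturates, and show that it collapses. For $n$ visible units, weights of standard deviation $\sigma$ and $m\sim\beta\sigma n^{3/2}/\ln n$ hidden units, we find the exact exponential growth rate of the expected number of modes. It equals the ISC only at $\beta=0$, and it vanishes from $\beta_*\approx1.697$ onwards. For a typical machine we prove a sharp threshold between exponentially many modes and exactly one. This threshold lies on the same scale but is strictly smaller. Below this scale, modes and perfectly reconstructible vectors of a wide RBM have the same growth rate, both in expectation and typically.

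## 1 Introduction

Bansal, Anand and Bhattacharyya [3] propose to compare Boltzmann machine architectures by the expected number of modes they generate under a Gaussian prior. They count visible vectors that extend to local minima of the joint energy, and they assume that these are the modes of the visible distribution. With one hidden layer the expected count levels off at about $1.5^n$. They conclude that, past some point, extra hidden units bring nothing.

We ask what happens on this plateau to the modes of the visible distribution. Is the assumption correct, and for which widths? We prove the following.

1. **An exact formula.** Whenever $m/n\to\infty$, the growth rate of the expected number of modes is an explicit function of $m\ln n/(\sigma n^{3/2})$ (Theorem 1). It agrees with the ISC if and only if $m=o(n^{3/2}/\ln n)$ (Corollary 1).

2. **Collapse to one mode.** Beyond $1.7\,\sigma n^{3/2}/\ln n$ hidden units, the all-ones vector is with high probability the only mode. This includes the machines with $\Omega(n^2)$ hidden units that serve as the benchmark in [3].

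3. **A sharp threshold for typical machines.** There is a deterministic critical width such that a typical RBM has exponentially many modes slightly below it and one mode slightly above it (Theorem 2).

4. **Expectations overstate the typical count.** The typical threshold has order $n^{3/2}/\ln n$, with a constant below $1.65$. On the plateau, the typical exponent is at most $\log_2(4/e)\approx0.557$, against $0.585$ for the ISC (Theorem 3).

## 2 Model Definition and Notations

We use the prior of [3]. Units take values in $\{0,1\}$, biases are zero, and the weights are $\sigma w_{ij}$, where $\sigma>0$ is fixed and the $w_{ij}$ ($i\le n$, $j\le m$) are independent standard Gaussians. Write $w_i\in\mathbb R^m$ for row $i$ and $|v|$ for the number of ones in $v$. Unit $i$ is *on* in $v$ if $v_i=1$, and *off* otherwise. Put

$$z(v)=\sigma\sum_i v_iw_i,\qquad h_j(v)=\mathbb 1[z_j(v)>0],\qquad f(z)=\ln(1+e^z).$$

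Then $h(v)$ is the most likely hidden vector given $v$, and the visible distribution satisfies

$$\ln p(v)=\sum_{j=1}^m f(z_j(v))+\text{const}.$$

**Definition 1 (Modes).** A vector $v$ is a *mode* if $p(v)>p(v')$ for all $v'$ at Hamming distance $d_H(v,v')=1$. The number of modes is $M$. Ties have probability zero, so $M\ge1$ almost surely.

**Definition 2 (Perfect reconstruction).** A vector $v$ is *perfectly reconstructible* (PR) if $(2v_i-1)\,w_i\cdot h(v)>0$ for all $i$. The number of PR vectors is $\operatorname{prv}$.

**Definition 3 (Capacities).** The ISC and the *mode capacity* are, respectively,

$$\mathcal C(n,m)=\tfrac1n\log_2\mathbb E\operatorname{prv},\qquad \mathcal M(n,m)=\tfrac1n\log_2\mathbb EM.$$

Limits are taken as $n\to\infty$ with $m=m(n)$, and "whp" means with probability tending to one. We write $H$ for binary entropy in nats and $\mathbf 1$ for the all-ones vector. Finally, set

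$$b=\frac{m\ln n}{\sigma n^{3/2}},\qquad \Omega=\{v:|v|\ge n/10\},\qquad \tau(v)=\frac{n^{3/2}}{\sqrt{8\pi|v|}}.$$

On $\Omega$ we have $n/\sqrt{8\pi}\le\tau(v)\le n$.

## 3 Problem Statement

We work in the saturation regime $m/n\to\infty$. We want the exponential order of $M$, in expectation and with high probability, and the range of widths in which $\operatorname{prv}$ predicts it.

### 3.1 Related Work

Montúfar and Morton [11] relate the sets that can occur as strong modes, as PR vectors and as supports of an RBM. Their results concern suitably chosen weights. For random RBMs with $\pm1$ units, Manukian et al. [8] study whether the most likely joint state gives the most likely visible state. Genovese [7] studies whether local minima of the visible energy lie near the stored patterns. These works do not count the modes of a wide random RBM, and we know of no earlier result that does.

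Counting local optima of spin glasses goes back to [4, 16] and was made rigorous for the Sherrington–Kirkpatrick model in [1]. Existence of nearly stable states with a margin is proved in [6, 10]. McKenna and Wu [9] compute expected counts for a broad class of models with Gaussian local fields, and find a trivialization transition in the Ghatak–Sherrington model. In our problem $\ln p$ is not Gaussian, and the transition comes from the vanishing fraction of hidden units whose input is near zero.

That mechanism leads to the constraint $|z_j(v)|>\ell$ of the $u$-function perceptron of Aubin, Perkins and Zdeborová [2]. Our treatment of typical machines borrows from the perceptron literature. Lemma 3 adapts Talagrand's estimate for adding one constraint [14, 15]. Estimates of that kind were used to obtain sharp threshold sequences by Xu [17] and by Nakajima and Sun [12]. Lemma 5 uses Lindeberg's replacement method, as in [5]. Here a single matrix supplies constraints through both its rows and its columns, so the two methods must be combined.

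## 4 Modes and inherent structures

We begin with the heuristic behind the scale. Turning on an off unit changes $\ln p$ by a centred Gaussian of size $\sqrt m$, plus a positive term of order $\sum_je^{-|z_j|}$ caused by the convexity of $f$. Perfect reconstruction ignores the second term.

Near zero there are about $m/\sqrt n$ inputs $z_j$ per unit length. A mode with an off unit therefore needs a nearly empty window $[-\ell,\ell]$, where $(m/\sqrt n)e^{-\ell}\approx\sqrt m$. The probability of this is $\exp(-\Theta(m\ell/\sqrt n))$. It balances the exponential number of candidates when $m\approx n^{3/2}/\ln n$ and $\ell\approx\frac14\ln n$.

To make this precise, fix $\varepsilon\in(0,\frac14)$ and define

$$\ell_-=(\tfrac14-\varepsilon)\ln n,\qquad \ell_+=\ln\frac{n^{1+\varepsilon}}{\sqrt m},\qquad N_0=\sqrt m\,n^{1/4-\varepsilon/2}.$$

Let $N(v)$ be the number of $j$ with $|z_j(v)|\le\ell_-$.

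**Lemma 1 (A window is necessary).** *Let $m\ge n$.*

*(a) If $v$ is a mode, then $w_i\cdot f'(z(v))<0$ for every off unit $i$, where $f'$ acts coordinatewise. Given $z(v)$, each of the events "$v$ is a mode" and "$v$ is PR" has probability at most $2^{|v|-n}$.*

*(b) The expected number of modes or PR vectors outside $\Omega$ tends to zero. So does the expected number of modes $v\ne\mathbf 1$ with $N(v)>N_0$.*

**Lemma 2 (A window is sufficient).** *Fix $K$, let $n$ be large and let $n\le m\le n^{3/2}$. Then $v$ is a mode if*

1. *all $|z_j(v)|$ exceed $\ell_+$, and at most $Kn$ of them are below $2\ln n$;*
2. *$\max_{i,j}|w_{ij}|\le4\sqrt{\ln n}$;*
3. *$(2v_i-1)\,w_i\cdot h(v)\ge n^{-\varepsilon/2}\sqrt m$ for all $i$.*

*Proofs.* See Supplement B.

Let $\gamma_\ell(v)=\mathbb P(|z_1(v)|\le\ell)$. Since $z_1(v)\sim\mathcal N(0,\sigma^2|v|)$, for $\ell=O(\ln n)$ we have, uniformly on $\Omega$,

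$$m\gamma_\ell(v)=(1+o(1))\,\frac{4\ell}{\ln n}\,b\,\tau(v).\tag{1}$$

In particular, if $m\ge n$ and $b\to\beta<\infty$, then

$$m\gamma_{\ell_\pm}(v)=(1\pm4\varepsilon)\beta\,\tau(v)+o(n).\tag{2}$$

## 5 Computing the mode capacity

Define

$$F(\beta)=\max_{0<x\le1}\Big[H(x)-(1-x)\ln2-\frac{\beta}{\sqrt{8\pi x}}\Big],\qquad F(\infty)=-\infty.$$

On $[0,\infty)$ this function is continuous and strictly decreasing, with $F(0)=\ln1.5$. Its zero is

$$\beta_*=\max_{0<x\le1}\sqrt{8\pi x}\,\big[H(x)-(1-x)\ln2\big]\approx1.697.$$

**Theorem 1 (Mode capacity).** *Suppose $m/n\to\infty$ and $b\to\beta\in[0,\infty]$. Then*

$$\mathcal C(n,m)\to\log_21.5,\qquad \mathcal M(n,m)\to\frac{\max\{F(\beta),0\}}{\ln2}.$$

*If $\beta>\beta_*$, then $\mathbb EM\to1$, and whp $\mathbf 1$ is the only mode.*

*Proof.* See Supplement C.

**Corollary 1 (When the ISC counts modes).** *Let $m/n\to\infty$. Then $\mathcal C(n,m)-\mathcal M(n,m)\to0$ if and only if $m=o(n^{3/2}/\ln n)$.*

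*Proof.* Apply Theorem 1 along subsequences on which $b$ converges in $[0,\infty]$. ∎

## 6 Modes of a typical RBM

An expectation can be carried by rare weight matrices, so Theorem 1 does not show that a typical machine has many modes below $\beta_*$. We describe typical machines by comparing them with a single Gaussian process.

### 6.1 The infinitely wide machine

For $v\in\Omega$ and $i$ off in $v$, let

$$X_i(v)=\sqrt{2/m}\;w_i\cdot h(v).$$

This centred process is a normalized sum of $m$ i.i.d. terms, and its covariance depends on neither $m$ nor $\sigma$. Let $Y$ be the centred Gaussian process with that covariance. For fixed $n$, $X$ converges in law to $Y$ as $m\to\infty$. For fixed $v$, the $Y_i(v)$ are independent standard Gaussians. Put

$$\mathcal P=\{v\in\Omega:\ Y_i(v)<0\text{ for all off }i\},$$

$$\Lambda(\beta)=\sum_{v\in\mathcal P}e^{-\beta\tau(v)},\qquad S_n(\beta)=\tfrac1n\mathbb E\ln(1+\Lambda(\beta)).$$

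The function $S_n$ is $1$-Lipschitz. Since $\mathbf 1\in\mathcal P$, the equation $\Lambda(B_n)=1$ has a unique root $B_n\in[0,\sqrt{8\pi}\ln2]$.

**Definition 4 (Typical threshold).** Let $\beta_n$ be a median of $B_n$.

### 6.2 Comparing finite and infinite width

For $\psi:\mathbb R\to[0,1]$ and weights $a(v)\in[0,1]$ that depend only on $v$ and $z(v)$, set

$$Z(\psi,a)=\sum_{v\in\Omega}a(v)\prod_{i:\,v_i=0}\psi(X_i(v)).$$

For deterministic $a$, define $Z^\infty(\psi,a)$ in the same way with $Y$ in place of $X$. For $0\le\lambda\le1$, the window weights and their means are

$$a_{\ell,\lambda}(v)=\prod_{j=1}^m\big(1-\lambda\mathbb 1[|z_j(v)|\le\ell]\big),\qquad \bar a_{\ell,\lambda}(v)=(1-\lambda\gamma_\ell(v))^m.$$

For $A\ge2$ we use a hard constraint $\psi_A^-(x)=\mathbb 1[x<-1/A]$ and a soft constraint $\psi_A^+=e^U$. Here $U$ is smooth and nonincreasing, equal to $0$ on $(-\infty,0]$ and to $-A$ on $[1/A,\infty)$. For $|\delta|\le\frac14$ let

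$$L_\delta(Z)=\tfrac1n\ln(e^{\delta n}+Z).$$

For large $n$, the quantity $nL_\delta(Z)$ varies by at most $n$ over $0\le Z\le2^n$.

Let $\theta(v,v')$ be the angle between $v$ and $v'$. Let $\mathcal E_i$ be the event that, for all $v,v'\in\Omega$ in which $i$ is off,

$$\Big|\frac{|h(v)|}{m}-\frac12\Big|\le(\ln n)^{-1/4},\qquad \Big|\frac{d_H(h(v),h(v'))}{m}-\frac{\theta(v,v')}{\pi}\Big|\le(\ln n)^{-1/4}.$$

This event does not involve row $i$. For $m\ge n\ln n$ and large $n$, Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E_i^c)\le e^{-n}$.

**Lemma 3 (One row).** *Let $0<\delta\le\frac14$ and $n\ge n_0(\delta)$. Fix all rows except row $i$ so that $\mathcal E_i$ holds. Let $\mu$ be a fixed probability measure on $\{v\in\Omega:v_i=0\}$ with atoms at most $e^{-\delta n/2}$. Put*

$$Q=\mu\{v:X_i(v)<-1\},\qquad T=\min\{n,-\ln Q\}.$$

*Then $\mathbb E_iT^2\le C\delta^{-4}$, where $\mathbb E_i$ averages over row $i$ and $C$ is absolute.*

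**Lemma 4 (Soft and hard constraints).** *For $0<\delta\le\frac14$,*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{m\ge n\ln n,\ a}\mathbb E\big[L_\delta(Z(\psi_A^+,a))-L_\delta(Z(\psi_A^-,a))\big]=0.$$

*The same holds for $Z^\infty$ with deterministic $a$.*

**Lemma 5 (Replacing the columns).** *Fix $A$ and $|\delta|\le\frac14$. Suppose $m/n\to\infty$, $b=O(1)$ and $\ell=O(\ln n)$. Then*

$$\mathbb EL_\delta(Z(\psi_A^+,a_{\ell,\lambda}))\le\mathbb EL_\delta(Z^\infty(\psi_A^+,\bar a_{\ell,\lambda}))+o(1).$$

*If $\delta>0$, the two expectations differ by $o(1)$, and the variable on the left has variance $O(1/n)$. For every $|\delta|\le\frac14$ and deterministic $a$, the variable $L_\delta(Z^\infty(\psi_A^+,a))$ has variance $O(1/n)$.*

*Proofs.* See Supplements D and E.

The inequality in Lemma 5 allows negative $\delta$. This is what will let us conclude that there is exactly one mode, and not merely $e^{o(n)}$ of them.

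### 6.3 The sharp threshold

**Theorem 2 (Typical number of modes).** *Suppose $m/(n\ln n)\to\infty$.*

*(a) If $b\to\beta<\infty$, then in probability*

$$\tfrac1n\ln M-S_n(\beta)\to0,\qquad \tfrac1n\ln(1+\operatorname{prv})-S_n(0)\to0.$$

*(b) Fix $\kappa\in(0,1]$. If $b\le\beta_n-\kappa$ for all large $n$, then whp $M\ge e^{\kappa n/6}$. If $b\ge\beta_n+\kappa$ for all large $n$, then whp $\mathbf 1$ is the only mode.*

**Theorem 3 (Location of the threshold).** *There is an absolute constant $c>0$ such that, for large $n$,*

$$c\le\beta_n<1.65,\qquad c\le S_n(0)\le\ln(4/e)+o(1).$$

*Proofs.* See Supplements F and G.

Table 1 collects the regimes.

| Limit $\beta$ of $b$ | Limit of $\mathcal M$ | Typical machine |
|---|---|---|
| $\beta=0$ | $\log_21.5$ | Modes and PR vectors have the same positive exponent |
| $0<\beta<\liminf\beta_n$ | $F(\beta)/\ln2$ | Exponentially many modes, but exponentially fewer than PR vectors |
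| $\limsup\beta_n<\beta<\beta_*$ | $F(\beta)/\ln2>0$ | One mode |
| $\beta\ge\beta_*$ | $0$ | One mode |

*Table 1. Regimes for $m/(n\ln n)\to\infty$. The ISC tends to $\log_21.5$ in every row. All four ranges are nonempty by Theorem 3.*

## 7 Conclusion

The plateau of the ISC describes the expected number of modes only while $m=o(n^{3/2}/\ln n)$. On the scale $n^{3/2}/\ln n$, further hidden units remove modes until one is left. Tests of perfect reconstruction cannot see this loss.

Our results are asymptotic and keep $\sigma$ fixed. We have not proved that $\beta_n$ converges. We also do not treat widths $m=O(n)$ or the visible distributions of deeper machines.

## References

[1] L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira. Local optima of the Sherrington–Kirkpatrick Hamiltonian. *J. Math. Phys.* 60, 2019.

[2] B. Aubin, W. Perkins and L. Zdeborová. Storage capacity in symmetric binary perceptrons. arXiv:1901.00314.

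[3] A. Bansal, A. Anand and C. Bhattacharyya. Using inherent structures to design lean 2-layer RBMs. arXiv:1806.04577.

[4] A. J. Bray and M. A. Moore. Metastable states in spin glasses. *J. Phys. C* 13, 1980.

[5] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2006.

[6] Y. Dandi, D. Gamarnik and L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. Preprint, 2023.

[7] G. Genovese. Pattern reconstruction with restricted Boltzmann machines. arXiv:2205.07087.

[8] H. Manukian, Y. R. Pei, S. R. B. Bearden and M. Di Ventra. Mode-assisted unsupervised learning of restricted Boltzmann machines. arXiv:2001.05559.

[9] B. McKenna and Q. Wu. A simple approach to the complexity of mean field Ising spin glasses. arXiv:2611.08374.

[10] D. Minzer, A. Sah and M. Sawhney. On perfectly friendly bisections of random graphs. Preprint, 2023.

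[11] G. Montúfar and J. Morton. When does a mixture of products contain a product of mixtures? *SIAM J. Discrete Math.* 29, 2015.

[12] S. Nakajima and N. Sun. Sharp threshold sequence and universality for Ising perceptron models. *SODA*, 2023.

[13] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[14] M. Talagrand. Intersecting random half cubes. *Random Structures Algorithms* 15, 1999.

[15] M. Talagrand. *Mean Field Models for Spin Glasses*, Volume II. Springer, 2011.

[16] F. Tanaka and S. F. Edwards. Analytic theory of the ground state properties of a spin glass. I. *J. Phys. F* 10, 1980.

[17] C. Xu. Sharp threshold for the Ising perceptron model. *Ann. Probab.* 49, 2021.

[18] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Supplementary material

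## A Preliminary Facts and Notations

The letters $c,C$ denote positive constants that may depend on fixed parameters, but not on $n$ or $m$. Fact 1 is from [13], and Facts 2–4 can be found in [18].

1. **Šidák's inequality.** For centred jointly Gaussian $g_k$, we have $\mathbb P(|g_k|\le t_k\ \forall k)\ge\prod_k\mathbb P(|g_k|\le t_k)$.

2. **Sudakov's inequality.** If centred jointly Gaussian $g_1,\dots,g_k$ have pairwise differences of variance at least $d$, then $\mathbb E\max_s g_s\ge c\sqrt{d\ln k}$, with $c$ absolute.

3. **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$, and likewise for the lower tail.

4. **Efron–Stein inequality.** If $G$ is a function of independent variables and $G_j$ does not depend on the $j$th, then $\operatorname{Var}G\le\sum_j\mathbb E(G-G_j)^2$.

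5. **Hamming balls.** For $x\le\frac12$, a ball of radius $xn$ has at most $e^{nH(x)}\le e^{2n\sqrt x}$ points.

6. **Angles.** For nonzero $v,v'\in\{0,1\}^n$, rotation invariance gives $\mathbb P(h_j(v)\ne h_j(v'))=\theta(v,v')/\pi$. Moreover $\theta^2\ge\sin^2\theta\ge d_H(v,v')/2n$. Indeed, if $|v|\ge|v'|$, then $\cos^2\theta\le v\cdot v'/|v|$ and $|v|-v\cdot v'\ge d_H(v,v')/2$.

## B Proofs of Lemmas 1 and 2

Let $\Delta_i$ be the change in $\ln p$ when unit $i$ of $v$ is flipped. Write $z=z(v)$ and $h=h(v)$.

**Proof of Lemma 1.** For an off unit,

$$\Delta_i=\sigma\,w_i\cdot f'(z)+\sum_jR(z_j,\sigma w_{ij}),\qquad R(z,t)=f(z+t)-f(z)-tf'(z)\ge0.$$

The off rows are symmetric, mutually independent and independent of $z$. This proves (a). The first claim of (b) follows because $H(0.1)<0.9\ln2$.

Next, $f''(z)\ge e^{-|z|}/4$, and $R(z,t)$ increases as $t$ moves away from zero. Hence $R(z,t)\ge e^{-\ell_--1}/8$ when $|z|\le\ell_-$ and $|t|\ge1$.

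Condition on a value of $z$ with $N(v)>N_0$, and let $i$ be off. With probability at least $1-e^{-cN_0}$, at least $cN_0$ of the columns in the window have $|\sigma w_{ij}|\ge1$. In that case

$$\sum_jR(z_j,\sigma w_{ij})\ge cN_0e^{-\ell_-}=c\sqrt m\,n^{\varepsilon/2}.$$

The linear term is a centred Gaussian of variance at most $\sigma^2m$. Thus $\mathbb P(\Delta_i<0\mid z)\le2e^{-cn^\varepsilon}$, independently over the off units. Summing over $v\ne\mathbf 1$ bounds the expected number in question by $(1+2e^{-cn^\varepsilon})^n-1\to0$. ∎

**Proof of Lemma 2.** We have $\ell_+\ge\frac14\ln n>4\sigma\sqrt{\ln n}$, so one flip changes the sign of no $z_j$. Since $0\le f(z)-\max(z,0)\le e^{-|z|}$,

$$\Delta_i\le-\sigma(2v_i-1)\,w_i\cdot h+e^{4\sigma\sqrt{\ln n}}\sum_je^{-|z_j|}\le-\sigma n^{-\varepsilon/2}\sqrt m+n^{o(1)}\big(Kn^{-\varepsilon}\sqrt m+mn^{-2}\big).$$

This is negative for large $n$. ∎

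## C Proof of Theorem 1

**Upper bounds.** Lemma 1(a) bounds both $\mathbb EM$ and $\mathbb E\operatorname{prv}$ by $1.5^n$. This settles the upper bound for the ISC, and for $\mathcal M$ when $\beta=0$.

Let $\beta>0$, $v\in\Omega$ and $\gamma=\gamma_{\ell_-}(v)$. Then $m\ge cn^{3/2}/\ln n$, so $N_0\ln n=o(m\gamma)$. Since $N(v)$ is binomial,

$$\mathbb P(N(v)\le N_0)\le n^{N_0}\,\mathbb En^{-N(v)}\le e^{-(1-o(1))m\gamma}.$$

By Lemma 1 and (1), for every finite $\beta'\le\beta$ the expected number of modes other than $\mathbf 1$ is at most

$$o(1)+\sum_{v\in\Omega}2^{|v|-n}e^{-(1-4\varepsilon)\beta'\tau(v)+o(n)}\le o(1)+e^{nF((1-4\varepsilon)\beta')+o(n)}.$$

Letting $\varepsilon\to0$ gives the upper bound on $\mathcal M$. If $\beta>\beta_*$, we can arrange $(1-4\varepsilon)\beta'>\beta_*$, and then the display tends to zero. Together with $M\ge1$, this proves the last assertion.

**Lower bounds.** Since $M\ge1$, we may assume $\beta<\beta_*$. Let $x$ attain $F(\beta)>0$, so that $x>1/10$. Fix $v$ with $r=\lceil xn\rceil$ ones.

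By (2), all $|z_j|$ exceed $\ell_+$ with probability $e^{-(1+4\varepsilon)\beta\tau(v)+o(n)}$. Under this conditioning the $z_j$ remain i.i.d., and each is a Gaussian conditioned on an event of probability $1-o(1)$. With conditional probability tending to one, condition 1 of Lemma 2 therefore holds for a suitable $K$, and

$$|h|\ge m/3,\qquad z\cdot h\ge\sigma m\sqrt r/3,\qquad\max_j|z_j|\le\sigma r.$$

The middle inequality uses $1/\sqrt{2\pi}>1/3$. Fix such a $z$.

For on units write $w_{ij}=z_j/(\sigma r)+g_{ij}$. The array $g$ is centred Gaussian and independent of $z$, with $\operatorname{Var}g_{ij}\le1$ and $\operatorname{Var}(g_i\cdot h)\le m$. By Fact 1, the inequalities $|g_i\cdot h|\le m/(6\sqrt n)$ and $|g_{ij}|\le3\sqrt{\ln n}$ all hold with probability at least

$$(1-2e^{-m/(72n)})^n(1-2n^{-9/2})^{nm}=e^{-o(n)}.$$

They imply conditions 2 and 3 for the on rows, because then $w_i\cdot h\ge m/(6\sqrt n)\ge\sqrt m$.

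Each off row independently satisfies conditions 2 and 3 with probability $\frac12-o(1)$. Hence

$$\mathbb EM\ge\binom nr2^{r-n}e^{-(1+4\varepsilon)\beta\tau(v)-o(n)},$$

and we let $\varepsilon\to0$.

For the ISC, take $x=2/3$ and repeat the argument without the window and without the bounds on individual entries. This needs only $m/n\to\infty$, and it gives $\mathbb E\operatorname{prv}\ge1.5^ne^{-o(n)}$. ∎

## D Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** All constants in this proof are absolute. Draw $v^1,\dots,v^k$ independently from $\mu$. By Fact 5, a Hamming ball of radius $\delta^2n/64$ has $\mu$-mass at most $e^{-\delta n/4}$. So all pairwise distances exceed this radius, except with probability $k^2e^{-\delta n/4}$.

For such a sample, Fact 6 gives pairwise angles of at least $\delta/12$. As functions of row $i$, the $X_i(v^s)$ are centred Gaussians of variance at most $2$. On $\mathcal E_i$, their differences have variance at least $\delta/20$. Facts 2 and 3 give

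$$\mathbb P_i\big(X_i(v^s)\ge-1\ \forall s\big)\le\exp\big(-\tfrac14(c\sqrt{\delta\ln k}-1)_+^2\big)\le Ck^{-c'\delta}.$$

Averaging over the sample, $\mathbb E_i(1-Q)^k\le Ck^{-c\delta}$ for $1\le k\le e^{\delta n/12}$.

If $Q\le1/(2k)$, then $(1-Q)^k\ge\frac12$. Taking $k=\lfloor e^t/2\rfloor$ yields

$$\mathbb P_i(Q\le e^{-t})\le Ce^{-c\delta t}\qquad(0\le t\le\delta n/12),$$

the case $t<\ln2$ being trivial. For $t\le n$, apply this at $\delta t/12$ to get $\mathbb P_i(T\ge t)\le Ce^{-c\delta^2t}$. Integrating against $2t\,dt$ finishes the proof. ∎

**Proof of Lemma 4.** Replace $\psi_A^+$ by $\psi_A^-$ for one unit at a time. At the step for unit $i$, the sum has the form

$$Z_{\rm on}+Z_{\rm off}\,\langle\psi(X_i)\rangle_\mu.$$

Here $Z_{\rm on}$ collects the terms with $v_i=1$ and is unchanged by the step. The total weight $Z_{\rm off}$ and the probability measure $\mu$ come from the terms with $v_i=0$, with the factor for unit $i$ left out. Neither depends on row $i$, since $z(v)$ does not involve that row when $v_i=0$.

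Consider the decrease of $nL_\delta$ at this step. It is at most $e^{-\delta n/2}$ if $Z_{\rm off}\le e^{\delta n/2}$, and at most $n$ if $\mathcal E_i$ fails. In the remaining case Lemma 3 applies, and $\langle\psi_A^-\rangle_\mu\ge Q$. For $0<t<n$, distinguishing $T\le t$ from $T>t$ bounds the decrease by

$$\min\Big\{n,\ \ln\frac{\langle\psi_A^+\rangle_\mu}{\langle\psi_A^-\rangle_\mu}\Big\}\le e^t\langle\psi_A^+-\psi_A^-\rangle_\mu+\frac{T^2}{t}.$$

On $\mathcal E_i$, each $X_i(v)$ is conditionally Gaussian with variance at least $\frac12$. Hence $\mathbb E_i\langle\psi_A^+-\psi_A^-\rangle_\mu\le C/A$.

Take $t=\frac12\ln A$, sum over $i$ and divide by $n$. The expectation in the lemma is at most

$$CA^{-1/2}+\frac{C\delta^{-4}}{\ln A}+e^{-\delta n/2}+ne^{-n}.$$

For $Z^\infty$, let $m\to\infty$ with $n$ fixed. The functions involved are bounded and almost surely continuous at $Y$. ∎

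## E Proof of Lemma 5

Put $\eta=n/m$ and $\rho=\ln n/\sqrt n$. Then $\eta\to0$, $\rho\le C\eta$, and $\gamma_\ell(v)\le C\rho$ on $\Omega$.

Column $j$ adds $\xi_i(v)=\sqrt{2/m}\,w_{ij}h_j(v)$ to $X_i(v)$. It also multiplies the weight of $v$ by $1-I(v)$, where $I(v)=\lambda\mathbb 1[|z_j(v)|\le\ell]$. One column at a time, we replace $\xi$ by an independent centred Gaussian process $\xi'$ with the same covariance, and replace $I$ by $\mathbb EI$. After $m$ steps we reach $Z^\infty(\psi_A^+,\bar a_{\ell,\lambda})$. It suffices to control each step of $\mathbb E\,nL_\delta$ up to $o(\eta)$.

**One step.** Remove column $j$ and condition on all the others. Let $x_i(v)$ be the remaining fields. Let $\langle\cdot\rangle$ be the average on $\Omega\cup\{*\}$ in which $v$ is weighted by its term in the remaining sum and $*$ is weighted by $e^{\delta n}$. Define

$$D(v)=\sum_{i:\,v_i=0}\big[U(x_i(v)+\xi_i(v))-U(x_i(v))\big],$$

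define $D'$ likewise from $\xi'$, and set $D=D'=I=0$ at $*$. Inserting the original column multiplies $e^{\delta n}+Z$ by $\langle e^D\rangle(1-V)$. Inserting its replacement multiplies it by $\langle e^{D'}\rangle(1-V')$. Here

$$V=\frac{\langle Ie^D\rangle}{\langle e^D\rangle},\qquad V'=\frac{\langle(\mathbb EI)e^{D'}\rangle}{\langle e^{D'}\rangle}.$$

All estimates below are uniform in the conditioning.

**The smooth factor.** For fixed $v$, the vector $(\xi_i(v))_i$ is a standard Gaussian vector times an independent scalar bounded by $\sqrt{2/m}$. Let $D_1$ and $D_2$ be the linear and quadratic Taylor terms of $D$ in $\xi$. The derivatives of $U$ are bounded, so for each fixed $k$ and each $v$,

$$\|D_1\|_k\le C\eta^{1/2},\quad\|D-D_1\|_k\le C\eta,\quad\|D-D_1-D_2\|_k\le C\eta^{3/2},\quad\|e^{|D|}\|_k\le C.$$

The last bound uses $|D|\le|D_1|+C\sum_i\xi_i^2$. The same bounds hold for $D'$.

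On $[0,1]$, the third derivative of $t\mapsto\ln\langle e^{tD}\rangle$ is bounded in absolute value by $8\langle|D|^3e^{|D|}\rangle\langle e^{|D|}\rangle$. Taylor's theorem and Hölder's inequality give

$$\mathbb E\ln\langle e^D\rangle=\mathbb E\big[\langle D_1+D_2\rangle+\tfrac12\langle D_1^2\rangle-\tfrac12\langle D_1\rangle^2\big]+O(\eta^{3/2}).$$

The main term depends only on the covariance of $\xi$. Therefore

$$\mathbb E\ln\langle e^D\rangle-\mathbb E\ln\langle e^{D'}\rangle=O(\eta^{3/2}).\tag{3}$$

The same moment bounds give $\|\ln\langle e^D\rangle\|_2\le C\eta^{1/2}$ and $\|e^{D(v)}/\langle e^D\rangle-1\|_4\le C\eta^{1/2}$, and likewise for $D'$.

**The window factor.** We have $\|I(v)\|_{4/3}\le C\rho^{3/4}$ and $0\le V'\le C\rho$. By Hölder's inequality,

$$\mathbb EV=\langle\mathbb EI\rangle+O(\eta^{5/4}),\qquad\mathbb E\ln(1-V')=-\langle\mathbb EI\rangle+O(\eta^{3/2}).\tag{4}$$

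Since $\ln(1-V)\le-V$, equations (3) and (4) prove the inequality of the lemma for every $\delta$.

**The reverse inequality.** Now let $\delta>0$, so that each $v\in\Omega$ has mass at most $e^{-\delta n}$. We claim that for each fixed $k$,

$$\mathbb E\langle I\rangle^k\le C\rho^k.\tag{5}$$

Put $s=\delta/16$ and take any subspace of $\mathbb R^n$ of dimension less than $k$. Its ball of radius $\sqrt n$ has an $s\sqrt n$-net of size at most $(3/s)^k$. A cube point within $s\sqrt n$ of the subspace is within $2s\sqrt n$ of a net point. Two cube points near the same net point have Hamming distance at most $16s^2n$. By Fact 5, at most $Ce^{\delta n/2}$ cube points lie within $s\sqrt n$ of the subspace.

Draw $v^1,\dots,v^k$ independently from $\langle\cdot\rangle$. Outside an event of probability $Ce^{-\delta n/2}$, either one of them is $*$, or each is at distance at least $s\sqrt n$ from the span of its predecessors. In the first case $\prod_tI(v^t)=0$. In the second, each $z_j(v^t)$ has conditional standard deviation at least $\sigma s\sqrt n$ given the earlier ones, so $\mathbb E\prod_tI(v^t)\le C\rho^k$. This proves (5).

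Hölder's inequality gives $V\le\langle I\rangle^{3/4}\langle e^{4D}\rangle^{1/4}/\langle e^D\rangle$. By (5), $\|V\|_k\le C\rho^{3/4}$ for every fixed $k$. Also $1-V\ge e^{-n}$, because $1-V$ is a ratio of two numbers in $[e^{\delta n},e^{\delta n}+2^n]$. Therefore

$$|\ln(1-V)+V|\le V^2+n\,\mathbb 1[V>\tfrac12].$$

By Markov's inequality with a large $k$, the right side has $L^2$ norm $O(\rho^{3/2})=o(\eta)$. With (3) and (4), this gives the reverse inequality.

**Variances.** For $\delta>0$, the estimates above show that removing one original column changes $nL_\delta$ by $O(\eta^{1/2})$ in $L^2$. Fact 4 gives $\operatorname{Var}(nL_\delta)=O(m\eta)=O(n)$.

For $Z^\infty$, write $Y_i(v)=g\cdot e_{v,i}$ with $g$ a standard Gaussian vector. For fixed $v$, the vectors $e_{v,i}$ are orthonormal. The gradient of $nL_\delta$ in $g$ is a convex combination of zero and the vectors $\sum_iU'(Y_i(v))e_{v,i}$. Its norm is at most $C\sqrt n$, and Fact 3 applies. ∎

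## F Proof of Theorem 2

**Step 1: combining the lemmas.** Fix $\beta'\ge0$. We claim that

$$\lim_{A\to\infty}\limsup_{n\to\infty}\mathbb E\,|L_0(Z)-S_n(\beta')|=0\tag{6}$$

holds for $Z=\Lambda(\beta')$ and for $Z=Z^\infty(\psi_A^+,e^{-\beta'\tau})$. It also holds for $Z=Z(\psi_A^\pm,a_{\ell,\lambda})$, provided that $b=O(1)$, $\ell=O(\ln n)$ and $\bar a_{\ell,\lambda}=e^{-\beta'\tau+o(n)}$ uniformly on $\Omega$.

To see this, fix $\delta>0$. The sum $\Lambda(\beta')$ lies between the two sums $Z^\infty(\psi_A^\pm,e^{-\beta'\tau})$. By Lemmas 4 and 5, for each listed $Z$ the $L^1$ distance from $L_\delta(Z)$ to the number $\mathbb EL_\delta(Z^\infty(\psi_A^+,e^{-\beta'\tau}))$ vanishes as $n\to\infty$ and then $A\to\infty$. Since $0\le L_\delta-L_0\le\delta$, letting $\delta\to0$ proves (6).

In Steps 2 and 3, assume $b\to\beta<\infty$ and fix $A$ and $\varepsilon$.

**Step 2: upper bound.** Put $Z^+=Z(\psi_A^+,a_{\ell_-,1-1/n})$. By Lemma 1, whp every mode $v\ne\mathbf 1$ lies in $\Omega$ and has $N(v)\le N_0$. For such a vector,

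$$a_{\ell_-,1-1/n}(v)\ge n^{-N_0}=e^{-o(n)},\qquad\|h(v)-f'(z(v))\|^2\le N_0+me^{-2\ell_-}=o(m).$$

For any fixed $v$, given $z(v)$, the numbers $w_i\cdot(h-f'(z))$ for off $i$ are independent centred Gaussians of variance $\|h-f'(z)\|^2$. By Fact 3 and a union bound, whp their Euclidean norm is at most $3\sqrt n\,\|h-f'(z)\|$ for all $v$ at once.

A mode has $w_i\cdot f'(z)<0$ for every off $i$. By Cauchy–Schwarz, each mode $v\ne\mathbf 1$ then satisfies $\sum_{i\text{ off}}\max(X_i(v),0)=o(n)$. Since $U(x)\ge-C\max(x,0)$, we conclude:

$$\text{whp every mode }v\ne\mathbf 1\text{ contributes at least }e^{-o(n)}\text{ to }Z^+.\tag{7}$$

Thus whp $M\le1+e^{o(n)}Z^+$. By (2), statement (6) applies to $Z^+$ with $\beta'=(1-4\varepsilon)\beta$.

**Step 3: lower bound.** The sum $Z^-=Z(\psi_A^-,a_{\ell_+,1})$ counts a set $\mathcal G\subseteq\Omega$. Its members have an empty window and satisfy condition 3 of Lemma 2 at all off units.

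Condition 2 holds whp. For $K$ large enough, whp every $v\in\Omega$ also satisfies

$$\#\{j:|z_j(v)|\le2\ln n\}\le Kn,\qquad z(v)\cdot h(v)\ge\sigma m\sqrt{|v|}/3.$$

Indeed, the count is binomial with mean $O(n)$, so it exceeds $Kn$ with probability at most $e^{-n}$. The second inequality fails with probability at most $e^{-cm}$, by Fact 3. It implies that the average of $w_i\cdot h(v)$ over the on units is at least $m/(3\sqrt n)$.

To pass from the average to each on unit, fix $i\ne k$. The set $\{v\in\mathcal G:v_i=v_k=1\}$ and the vectors $h(v)$ of its members are determined by $w_i+w_k$ and the other rows. They are therefore independent of $w_i-w_k$. Conditionally on them, each member satisfies

$$|(w_i-w_k)\cdot h(v)|>\frac{m}{6\sqrt n}$$

with probability at most $2e^{-m/(144n)}=o(n^{-2})$. So the expected fraction of such members in this subset of $\mathcal G$ is $o(n^{-2})$, where $0/0$ is read as $0$.

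Summing over pairs, whp at least half of $\mathcal G$ has no such pair of on units. These vectors have $w_i\cdot h(v)\ge m/(6\sqrt n)\ge\sqrt m$ at every on unit, so they are modes by Lemma 2. Hence whp $M\ge Z^-/2$. By (2), statement (6) applies to $Z^-$ with $\beta'=(1+4\varepsilon)\beta$.

Let $A\to\infty$ and $\varepsilon\to0$ in Steps 2 and 3. Since $M\ge1$ and $S_n$ is Lipschitz, this proves (a) for $M$.

For PR vectors, Lemma 1(b) and the pair argument give, whp,

$$\tfrac12Z(\psi_A^-,1)\le\operatorname{prv}\le Z(\psi_A^+,1).$$

Now use (6) with $\lambda=0$ and $\beta'=0$.

**Step 4: the threshold.** By passing to subsequences, assume $\beta_n\to\bar\beta$ and $b\to\beta$. Theorem 1 covers $\beta=\infty$, so let $\beta$ be finite.

Suppose $\beta\le\bar\beta-\kappa$. With probability at least $\frac12$ we have $\Lambda(\beta_n)\ge1$, and then $\Lambda(\beta)\ge e^{\kappa n/\sqrt{8\pi}-o(n)}$. By (6), $\liminf S_n(\beta)\ge\kappa/\sqrt{8\pi}>\kappa/6$. Part (a) gives the claim.

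Suppose $\beta\ge\bar\beta+\kappa$. With probability at least $\frac12$ we have $\Lambda(\beta_n)\le1$, so $S_n(\bar\beta)\to0$ by (6). By (6) and the last variance bound of Lemma 5, we can fix $A$ so that whp

$$Z^\infty(\psi_A^+,e^{-\bar\beta\tau})\le e^{\kappa n/40}.$$

Fix $\varepsilon$ with $(1-4\varepsilon)\beta\ge\bar\beta+\kappa/2$. Since $\tau\ge n/\sqrt{8\pi}$, whp

$$Z^\infty(\psi_A^+,\bar a_{\ell_-,1-1/n})\le e^{-\kappa n/20}.$$

Apply Lemma 5 with $\delta=-\kappa/20$. It gives $\mathbb EL_\delta(Z^+)\le\delta+o(1)$. As $L_\delta\ge\delta$ always, $L_\delta(Z^+)\to\delta<0$ in probability. On the event in (7), a mode other than $\mathbf 1$ would force $L_\delta(Z^+)\ge-o(1)$. So whp there is none. ∎

## G Proof of Theorem 3

**Upper bounds.** Realize $Y$ jointly with the Gaussian limits $g_i$ of $m^{-1/2}\sum_jw_{ij}$. The $g_i$ are independent standard Gaussians, and

$$\operatorname{Cov}(g_k,Y_i(v))=\mathbb 1[i=k]/\sqrt2.$$

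Given $g$ and for fixed $v$, the $Y_i(v)$ are therefore independent with laws $\mathcal N(g_i/\sqrt2,\frac12)$. Each is negative with probability $u_i=\Phi(-g_i)$, where $\Phi$ is the standard normal distribution function. The $u_i$ are independent and uniform on $[0,1]$. For $t>0$,

$$\mathbb E\Big[\sum_{v\in\mathcal P}t^{\,n-|v|}\ \Big|\ g\Big]\le\prod_{i=1}^n(1+tu_i).$$

By the law of large numbers and Markov's inequality, whp

$$\sum_{v\in\mathcal P}t^{\,n-|v|}\le e^{n\varphi(t)+o(n)},\qquad\varphi(t)=\int_0^1\ln(1+tu)\,du=\frac{1+t}{t}\ln(1+t)-1.$$

Taking $t=1$ gives $S_n(0)\le\ln(4/e)+o(1)$.

Now take $t=3/4$, for which $\varphi(t)<0.306$ and $\ln(1/t)<0.288$. Whp, for every $x$, at most $e^{n(0.594-0.288x)}$ members of $\mathcal P$ have $xn$ ones. The function $\sqrt{8\pi x}\,(0.594-0.288x)$ is largest at $x=11/16$, where its value is below $1.647$. Thus whp $\Lambda(1.647)<1$, and so $\beta_n\le1.647$ for large $n$.

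**Lower bounds.** Fix a small $\alpha>0$, put $\delta=\alpha/200$, and let $m\ge n\ln n$. Call the first $P=\lfloor\alpha n\rfloor$ units the *pool*. Let $\Omega'\subseteq\Omega$ consist of the vectors that are on outside the pool, and let $v^0\in\Omega'$ have the whole pool off. For $i\le P$ put $\chi_i=\mathbb 1[X_i(v^0)<-2]$. For $0\le k\le P$ define

$$Z_k=\sum_{v\in\Omega'}\ \prod_{i:\,v_i=0}\chi_i\prod_{i\le k:\,v_i=0}\mathbb 1[X_i(v)<-1].$$

Then $Z_0=2^{\sum_i\chi_i}$. Since $\mathbb E\chi_i\to\Phi(-2)>0.022$, we have $\mathbb E\ln Z_0\ge\alpha n/70$ for large $n$.

As in the proof of Lemma 4, we can write

$$Z_{k-1}=Z_{\rm on}+Z_{\rm off}\,\chi_k,\qquad Z_k=Z_{\rm on}+Z_{\rm off}\,\chi_kQ,\qquad Q=\mu\{v:X_k(v)<-1\},$$

where $Z_{\rm off}$ and $\mu$ do not depend on row $k$. The cases where $Z_{\rm off}\le e^{\delta n/2}$ or $\mathcal E_k$ fails contribute $o(1)$ to the expected decrease of $nL_\delta$. Otherwise the decrease is at most $\chi_kT$, with $T$ as in Lemma 3.

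Every $v\in\Omega'$ has $\cos^2\theta(v,v^0)\ge1-\alpha$, so $\theta(v,v^0)\le\frac\pi2\sqrt\alpha$. On $\mathcal E_k$, for $v_k=0$, the difference $X_k(v)-X_k(v^0)$ is therefore conditionally a centred Gaussian of variance at most $2\sqrt\alpha$. If $\chi_k=1$ and $X_k(v)\ge-1$, this difference exceeds $1$. Hence

$$\mathbb E_k[\chi_k(1-Q)]\le q:=e^{-1/(4\sqrt\alpha)}.$$

When $Q\ge\frac12$ we have $T\le2(1-Q)$. Also $\mathbb P_k(\chi_k=1,\ Q<\frac12)\le2q$. Cauchy–Schwarz and Lemma 3 give

$$\mathbb E_k[\chi_kT]\le2q+C\alpha^{-2}\sqrt q,$$

with $C$ absolute. Fix $\alpha$ so small that this is below $1/1000$.

Summing over $k$ gives $\mathbb EL_\delta(Z_P)\ge\alpha/80$, and so $\mathbb EL_0(Z_P)\ge\alpha/200$. This holds for all large $n$, uniformly in $m\ge n\ln n$. Every vector counted by $Z_P$ has $X_i(v)<0$ at all its off units. Letting $m\to\infty$ yields $S_n(0)\ge\alpha/200$.

Finally, $\tau\le n$ implies $B_n\ge\frac1n\ln|\mathcal P|$. By (6) for $\Lambda(0)=|\mathcal P|$, whp $B_n\ge\alpha/400$. Hence $\beta_n\ge\alpha/400$ for large $n$. ∎
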